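# A Trichotomy for Feedback in Interactive Bayesian Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

An interactive Bayesian clustering algorithm samples hierarchies that obey a user's constraints. When the constraints are triplets, the feasible trees are connected by subtree-prune and regraft (SPR) moves, so a local sampler can reach all of them. We determine how far this guarantee extends. For every language of constraints on rooted binary trees that includes triplets, we find how many SPR moves a sampler confined to feasible trees must be able to make in one step to remain irreducible on $n$ points, in the worst case. For large $n$ the answer is $1$, $2$, or $n-\Theta(\sqrt n)$.

One move suffices exactly when the feedback can be simulated by triplets on auxiliary points. Two suffice exactly when it amounts to separate restrictions on the top splits of subsets. This includes forbidden triplets, whose consistency is NP-complete. For any other kind of feedback, a constant number of such constraints, together with $O(n)$ triplets, can cut the feasible set into two parts that are almost as far apart as any two trees.

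## 1 Introduction

A data set usually admits many reasonable hierarchies, and only its user can say which one is wanted. Vikram and Dasgupta (2016) proposed to collect this information as *triplets*. The triplet $(\{a,b\},c)$, which we abbreviate $ab|c$, asks for a cluster that contains $a$ and $b$ and omits $c$. Their algorithm samples from the posterior of a Dirichlet diffusion tree (Neal, 2003), restricted to the trees that satisfy the triplets received so far.

Restricting a Markov chain can disconnect it. The central guarantee of their paper is that this does not happen: for any realizable set of triplets, the constrained SPR chain is irreducible.

But a user may have other things to say. She may know that $ab|c$ is wrong without knowing what is right. She may reject a displayed subtree without locating the error, or be sure only that one of two triplets holds. Which of these can be added to the sampler? When one cannot, is there a modestly larger move that repairs the damage?

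We study these questions in the following setting.

- A *language* lists the kinds of statement that the user may make about small sets of points. It always includes triplets.
- The user makes any realizable collection of such statements about $n$ points.
- The sampler visits only feasible binary trees. In one step it may go to any feasible tree within $r$ SPR moves of the current one.

We find the least $r$ that always makes the sampler irreducible.

#### The feedback

There are three kinds of language. A *tame* language only requires certain pairs of points to stay together when certain subsets are first divided. A *split-determined* language may place arbitrary restrictions on how a subset is first divided, provided that each restriction concerns a single subset. Every other language can make the division of one subset depend on that of another.

#### The sampler

For tame languages $r=1$. These are exactly the languages that triplets can simulate with auxiliary points, so the guarantee of Vikram and Dasgupta extends to nothing essentially new.

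For the remaining split-determined languages, and large $n$, we have $r=2$. The SPR chain can have exponentially many closed classes, but one additional move, an exchange of two cousin subtrees, always reconnects it.

For all other languages $r=n-\Theta(\sqrt n)$, as is the diameter of the whole space of trees. The lower bound needs only a constant number of constraints that are not triplets. Thus there is no language for which three moves, or $\log n$ moves, or $0.99n$ moves always suffice, unless two already do.

As an example, letting the user reject a tree on three points costs one extra move. Letting her reject a tree on five points rules out, in the worst case, every local sampler that stays feasible. Finally, we show that tolerating a single wrong triplet can also separate the admissible trees by a linear distance.

### 1.1 Other related work

In phylogenetics, Bordewich (2003) showed that the rooted binary trees displaying given rooted subtrees are connected by nearest neighbor interchanges. This underlies the theory of *terraces* (Sanderson et al., 2011), and it is known to fail for unrooted trees (see Sanderson et al., 2015). We are not aware of an earlier classification of tree constraints by connectivity, or of a connectivity guarantee for forbidden triplets. For Boolean constraints, connectivity dichotomies go back to Gopalan et al. (2009).

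The complexity of *finding* a feasible tree is well understood. It is polynomial for triplets (Aho et al., 1981) and NP-complete for forbidden triplets (Bryant, 1997). Bodirsky and Mueller (2011) classified disjunctions of triplets, and we take the word "tame" from them.

The closest work is that of Bodirsky, Jonsson and Pham (2017), who proved a P versus NP-complete dichotomy for all finite languages. We borrow their use of definability and of linear structure in top splits. Step 3 of our appendix is a direct finite counterpart of a structural result that they prove with Ramsey theory. Our boundaries differ from theirs, however: our middle case contains both polynomial and NP-complete languages.

The diameter of tree space was determined by Ding et al. (2011) and, for rooted trees, by Atkins and McDiarmid (2019). Our two distant trees use transposed leaf orders, as in the latter paper. What is new here is that triplets and a constant number of other constraints can exclude everything between them.

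## 2 Hierarchies and moves

All trees are rooted and binary, with unordered children and distinctly labeled leaves. We write $\mathcal B(X)$ for the trees with leaf set $X$, and $T|_S$ for the restriction of $T$ to $S$. The tree $(T_1,T_2)$ joins $T_1$ and $T_2$ under a new root. A *cluster* is the set of leaves below a node. A tree is determined by its triplets.

A *split* $A|B$ of a set $Z$ is an unordered partition into two nonempty sides. Two distinct splits cut $Z$ into three or four nonempty *cells*. For $|Z|\ge2$, the *top split* $s_T(Z)$ is the partition of $Z$ made by the two children of its lowest common ancestor (lca) in $T$. If $W\subseteq Z$ meets both sides of $s_T(Z)$, then $s_T(W)$ is the induced split of $W$.

#### The subtree-prune and regraft move

An SPR move detaches a proper subtree and reattaches it to any branch of the remainder, including the stem above the root. Let $d(T,T')$ be the least number of moves from $T$ to $T'$. The diameter of $\mathcal B(X)$ under $d$ is $n-\Theta(\sqrt n)$, where $n=|X|$ (Atkins and McDiarmid, 2019, Theorem 1.10).

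We also use two local operations, which may be applied to any subtree.

1. A *nearest neighbor interchange* (NNI) replaces $((t_1,t_2),t_3)$ by $((t_1,t_3),t_2)$. This is one SPR move.
2. A *swap* replaces $((t_1,t_2),(t_3,t_4))$ by $((t_1,t_3),(t_2,t_4))$. This takes two SPR moves: graft $t_2$ next to $t_4$, then $t_3$ next to $t_1$.

Given a coloring of the leaves, the *parsimony score* $\ell(T)$ is the least number of bichromatic edges in an extension of the coloring to all nodes. We need three standard facts. For the first, see Proposition 2 of Bodirsky et al. (2017), and for the third, Bryant (2004).

**Lemma 1.**

*(a) Two trees that agree on their common leaves are both restrictions of one tree on the union of their leaf sets. We call it an amalgam.*

*(b) $d(T|_S,T'|_S)\le d(T,T')$.*

*(c) $|\ell(T)-\ell(T')|\le d(T,T')$ for every coloring of the leaves.*

*Proof.* See the appendix. ∎

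## 3 Adding general feedback

A *type* of feedback is a nonempty set $R\subseteq\mathcal B([k])$. An *$R$-constraint* names $k$ distinct points, in order, and requires the tree induced on them to belong to $R$. A *language* $\Gamma$ is a set of types that includes the triplet.

A set $C$ of constraints on $X$ is *realizable* if some tree in $\mathcal B(X)$ satisfies it, and such trees are *feasible*. Let $\rho_\Gamma(n)$ be the least $r$ with the following property: for every realizable set of $\Gamma$-constraints on $n$ points, any two feasible trees are joined by a sequence of feasible trees with consecutive distances at most $r$. As in the irreducibility lemma of Vikram and Dasgupta, the states are tree topologies.

For distinct $a,b\in Z$ with $|Z|\ge3$, the *tie* $(\{a,b\},Z)$ requires $a$ and $b$ to lie on the same side of $s_T(Z)$. Equivalently, $ab|c$ holds for some $c\in Z$. A triplet is a tie with $|Z|=3$.

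- A type is **tame** if it is a conjunction of ties, possibly empty.
- A type is **split-determined** if it is a conjunction of conditions $s_T(Z)\in\mathcal S_Z$, where $Z\subseteq[k]$ and $\mathcal S_Z$ is any family of splits of $Z$.

Tame types are split-determined. A type $R$ fails to be split-determined exactly when there is a tree $T_0\notin R$ such that, for every $Z$, some tree in $R$ has the same top split on $Z$ as $T_0$.

**Theorem 1.** *Let $\Gamma$ be a language.*

1. *If every type in $\Gamma$ is tame, then $\rho_\Gamma(n)=1$ for all $n\ge3$. NNI moves already suffice.*
2. *If every type is split-determined and some type is not tame, then $\rho_\Gamma(n)=2$ for all large $n$. Any two feasible trees are joined, through feasible trees, by at most $\binom{n-1}{2}$ NNI moves and swaps. Single SPR moves can leave $2^{\Omega(n)}$ components.*
3. *If some $R\in\Gamma$ is not split-determined, then $\rho_\Gamma(n)=n-\Theta(\sqrt n)$. Specifically, there is a constant $h=h(R)$ such that, for all large $n$, some set of at most $2n+h$ triplets and at most $h$ constraints of type $R$ has a feasible set consisting of two nonempty parts at distance at least $n-6\sqrt n-h$.*

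The rest of this section proves the theorem.

### 3.1 Finding a path between two trees

Say that $S$ is *between* $T$ and $T'$ if $s_S(Z)\in\{s_T(Z),s_{T'}(Z)\}$ for every $Z$. Such a tree satisfies every split-determined constraint that $T$ and $T'$ both satisfy.

**Lemma 2.** *Any $T,T'\in\mathcal B(X)$, with $|X|=n$, are joined by at most $\binom{n-1}2$ NNI moves and swaps, through trees that are all between $T$ and $T'$.*

*Proof.* The procedure resembles merge sort, and we begin with the merge. Let $A|B$ be a split of $X$ and put $M=(T'|_A,T'|_B)$. We claim that $M$ can be turned into $T'$ by at most $n-2$ operations, through trees between $M$ and $T'$.

Use induction on $n$, and let $s_{T'}(X)=A'|B'$. If this split is $A|B$, then $M=T'$. Otherwise, let $t_{11},t_{12},t_{21},t_{22}$ be the restrictions of $T'$ to $A\cap A'$, $A\cap B'$, $B\cap A'$, $B\cap B'$. At most one of these sets is empty. Omitting it, we have
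$$M=((t_{11},t_{12}),(t_{21},t_{22})).$$
One swap or NNI turns this into
$$((t_{11},t_{21}),(t_{12},t_{22}))=(M|_{A'},M|_{B'}).$$
Now apply induction inside $A'$ and then inside $B'$. A side contained in $A$ or in $B$ already agrees with $T'$.

In all trees after $M$, a set that meets both $A'$ and $B'$ has its top split from $T'$. Any other set has its top split from $M$ or $T'$, by induction. The number of operations is at most
$$1+\max(|A'|-2,0)+\max(|B'|-2,0)\le n-2,$$
which proves the claim.

For the lemma, again use induction, the case $n=1$ being trivial. Let $s_T(X)=A|B$. Turn $T|_A$ into $T'|_A$ and $T|_B$ into $T'|_B$. Sets that meet both $A$ and $B$ keep their top splits from $T$, so all these trees are between $T$ and $T'$. The last of them is $M$. Now merge, noting that a tree between $M$ and $T'$ is also between $T$ and $T'$. The total number of operations is at most
$$\binom{|A|-1}2+\binom{|B|-1}2+n-2\le\binom{n-2}2+n-2=\binom{n-1}2.\qquad∎$$

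This gives the upper bounds in case 2.

For case 1, we replace each swap by NNI moves. Consider a swap of four blocks $t_1,\dots,t_4$, and a tie $(\{a,b\},Z)$ that holds before and after it. If $Z$ lies inside one block, or has a point outside all four, then no rearrangement of the blocks affects $s(Z)$.

Otherwise, $a$ and $b$ must lie in the same block. Indeed, two different blocks are separated by $t_1t_2|t_3t_4$ or by $t_1t_3|t_2t_4$, and that split would induce the top split of $Z$ in one of the two trees. Since $Z$ meets at least two blocks, the tie then holds in every arrangement of the blocks. The arrangements of four blocks are connected by NNI moves, so case 1 follows.

### 3.2 Building constraints from other constraints

Call $Q\subseteq\mathcal B(K)$ *definable* if some set of $\Gamma$-constraints on a finite set $K^+\supseteq K$ has
$$Q=\{T|_K: T\text{ is feasible}\}.$$
The points of $K^+\setminus K$ are *auxiliary*.

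Restrictions of definable sets are definable. So are conjunctions of definable constraints: give each constraint its own auxiliary points, and attach its witness to the current tree using Lemma 1(a). We may therefore use definable sets as if they were types of $\Gamma$.

**Lemma 3.** *Every tie is definable from triplets.*

*Proof.* Let $Z=\{a,b,c_1,\dots,c_m\}$. Put $x_0=a$ and $x_m=b$, add auxiliary points $x_1,\dots,x_{m-1}$, and impose $x_{i-1}x_i|c_i$ for $1\le i\le m$.

In a feasible tree, the top split of all these points cannot separate $x_{i-1}$ from $x_i$. So all the $x_i$ lie on one side, and some $c_j$ lies on the other. Hence $ab|c_j$.

Conversely, suppose $ab|c_j$. Replace the leaf $a$ by any tree on $x_0,\dots,x_{j-1}$, and the leaf $b$ by any tree on $x_j,\dots,x_m$. All the triplets then hold. ∎

In particular, we can require that $s_T(Z)$ cut no block of a given partition of $Z$. We call this *tying the blocks in $Z$*. With two blocks it fixes $s_T(Z)$.

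For a nonempty set $Q$ of trees, let $\Sigma_Z(Q)$ consist of $\emptyset$, $Z$, and both sides of $s_T(Z)$ for each $T\in Q$. This family is closed under complement in $Z$. Define
$$\mathcal D_2=\{((a,b),(c,d)),\ ((a,c),(b,d))\},\qquad \mathcal D_3=\mathcal D_2\cup\{((a,d),(b,c))\}.$$
The next lemma adapts the classical indicator construction for finite domains (Geiger, 1968).

**Lemma 4.** *Let $Q$ be nonempty and definable, and let $\Sigma=\Sigma_Z(Q)$.*

*(a) If $\Sigma$ is not closed under intersection, then $\mathcal D_2$ or $\mathcal D_3$ is definable.*

*(b) If $\Sigma$ is not closed under symmetric difference, then $\mathcal D_2$ is definable.*

*Proof.* Restrict $Q$ to $Z$. Take four points $p_{ij}$, for $i,j\in\{0,1\}$. For each pair $(U,V)\in\Sigma^2$, take a fresh copy of $Z$ and impose $Q$ on it. Let $\Omega$ be the set of all these points. In the copy for $(U,V)$, tie each point $z$ to $p_{ij}$ in $\Omega$, where $(i,j)=(1_U(z),1_V(z))$.

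The top split of $\Omega$ is now specified by a nonempty proper subset $D$ of $\{0,1\}^2$, the indices of the $p_{ij}$ on one side. We claim that $D$ occurs in a feasible tree if and only if
$$\{z\in Z:(1_U(z),1_V(z))\in D\}\in\Sigma\qquad\text{for all }U,V\in\Sigma.\tag{1}$$

The condition is necessary, since the set in (1) is $\emptyset$, $Z$, or a side of the top split of the corresponding copy. For sufficiency, choose for each copy a tree of $Q$ that has this set as a side, or any tree of $Q$ if the set is $\emptyset$ or $Z$. Put the two subtrees at its root, or the whole tree in the latter case, on the prescribed sides. Then join the pieces and the $p_{ij}$ arbitrarily within each side.

There are seven splits of the four points $p_{ij}$. The two splits by a coordinate always satisfy (1). The third balanced split satisfies (1) exactly when $\Sigma$ is closed under symmetric difference. Because $\Sigma$ is closed under complement, each of the four unbalanced splits satisfies (1) exactly when $\Sigma$ is closed under intersection. Closure under intersection implies closure under symmetric difference. A balanced split determines a tree on four points, so restricting to the $p_{ij}$ proves both parts. ∎

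### 3.3 Feedback that needs two moves

Let $R\in\Gamma$ be split-determined. Then $R$ is the conjunction, over all $Z$, of the conditions that the sides of $s_T(Z)$ belong to $\Sigma_Z(R)$.

If $\Sigma_Z(R)$ is closed under intersection, it is a Boolean algebra, and the condition for $Z$ just ties its atoms in $Z$. So if $R$ is not tame, some $\Sigma_Z(R)$ is not closed under intersection. By Lemma 4, a gadget on a constant number $g$ of points defines $\mathcal D_2$ or $\mathcal D_3$.

Distinct trees in $\mathcal D_3$ are at least two moves apart. Pruning a leaf preserves the triplet on the other three leaves, and pruning a two-leaf subtree preserves that cluster. But these trees share no triplet and no two-leaf cluster.

Take $\lfloor n/g\rfloor$ disjoint copies of the gadget and leave the other points unconstrained. Every combination of states of the copies is feasible. By Lemma 1(b), an SPR move between feasible trees changes none of these states. There are therefore at least $2^{\lfloor n/g\rfloor}$ components, which completes case 2.

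### 3.4 Feedback that is not split-determined

Any failure of split-determination, however slight, gives the language the power to express an arbitrary choice between two trees.

**Lemma 5.** *Suppose some type in $\Gamma$ is not split-determined. Then $\{\tau,\tau'\}$ is definable for any two trees $\tau,\tau'$ on the same leaf set.*

*Proof (outline).* We first isolate a dependence: fixing the top split of one set $Y$ excludes a top split of another set $Z$. We then glue together two copies of this dependence. A first gluing shows that some definable family of splits is not closed under symmetric difference, so that $\mathcal D_2$ is definable. With $\mathcal D_2$ we can require the dependence to be active in at least one of two copies. This expresses a disjunction of two triplets, and such disjunctions define $\{\tau,\tau'\}$. The full proof is in the appendix. ∎

### 3.5 Two distant trees

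Applying Lemma 5 directly to large trees would use too many auxiliary points. Instead we apply it to at most sixteen points, and let triplets propagate the choice. We use the idea, due to Steel (1992), of determining a tree by one triplet per internal edge.

**Lemma 6.** *For every even $q\ge4$ there are trees $T_{\rm row},T_{\rm col}$ on $q^2$ points, a set $C$ of at most $2q^2$ triplets satisfied by both, and a set $K$ of at most $16$ points, such that:*

*(a) each of the two trees is the only tree that satisfies $C$ and has its restriction to $K$;*

*(b) $d(T_{\rm row},T_{\rm col})\ge(q-1)^2$.*

*Proof.* The points are the entries of a $q\times q$ grid. The *caterpillar* on a sequence $x_1,\dots,x_m$ is $(\cdots((x_1,x_2),x_3)\cdots,x_m)$.

The tree $T_{\rm row}$ joins two caterpillars, which we call its *arms*. One lists the odd rows and the other the even rows, row after row, each from left to right. The tree $T_{\rm col}$ is obtained by transposing the grid. Every arm has $m=q^2/2$ points.

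Since $q$ is even, column parity alternates along each arm of $T_{\rm row}$. So consecutive points of an arm of either tree lie in different arms of the other. For each of the four arms $x_1,\dots,x_m$, put in $C$ the triplets
$$x_{i-2}\,x_i\,|\,x_{i+1},\qquad 3\le i<m.$$
These hold in the arm's own tree. They also hold in the other tree, whose root separates $x_{i+1}$ from $x_{i-2}$ and $x_i$. Let $K$ contain $x_1,x_2,x_3,x_m$ from each of the four arms.

(a) Suppose $T$ satisfies $C$ and agrees with $T_{\rm row}$ on $K$. The other case is symmetric. Take an arm of $T_{\rm row}$. The restriction of $T$ to $x_1,x_2,x_3$ is the correct caterpillar.

If this is true of $x_1,\dots,x_i$, where $3\le i<m$, then the lca of $x_{i-2}$ and $x_i$ is the lca of that whole prefix. The triplet places $x_{i+1}$ outside its subtree, so the caterpillar extends. Thus $T$ restricts correctly to each arm.

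The lca of an arm is the lca of its first and last points. These points are in $K$, so the lcas of the two arms are incomparable in $T$, as they are in $T_{\rm row}$. Hence $T=T_{\rm row}$.

(b) Color each point by its row. In $T_{\rm row}$, give the parent of each leaf the color of that leaf, and give the root the color of one of its children. This shows that $\ell(T_{\rm row})\le q-1$.

In $T_{\rm col}$, the $q$ columns span edge-disjoint subtrees. Each contains $q$ colors, and hence at least $q-1$ bichromatic edges. So $\ell(T_{\rm col})\ge q(q-1)$, and Lemma 1(c) gives the bound. ∎

We can now prove case 3. Apply Lemma 5 to the language consisting of $R$ and the triplet. There are finitely many pairs of trees on at most sixteen points, up to relabeling. So for some constant $h$, each pair is definable with at most $h$ auxiliary points and at most $h$ constraints.

Let $q$ be the largest even integer with $q^2+h\le n$. Impose the triplets $C$ of Lemma 6 and the definition of $\{T_{\rm row}|_K,T_{\rm col}|_K\}$. Leave any remaining points unconstrained.

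Every feasible tree restricts on the grid to $T_{\rm row}$ or $T_{\rm col}$, and both occur by Lemma 1(a). By Lemma 1(b), the two resulting parts of the feasible set are at distance at least
$$(q-1)^2\ge(\sqrt{n-h}-3)^2\ge n-6\sqrt n-h.$$
The matching upper bound on $\rho_\Gamma(n)$ is the diameter of $\mathcal B(X)$. This completes the proof of Theorem 1. ∎

**Corollary 1.** *The constrained SPR chain is irreducible for all realizable sets of $\Gamma$-constraints if and only if every type in $\Gamma$ is definable from triplets.*

*Proof.* Irreducibility forces all types to be tame by Theorem 1, and Lemma 3 then applies. Conversely, if all types are definable from triplets, every feasible set is the restriction of the feasible set of some triplets. It is connected by case 1 and Lemma 1(b). ∎

## 4 Examples

The table gives the effect of adding one kind of feedback to triplets, for large $n$.

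| The user may also | $\rho_\Gamma(n)$ |
|---|---|
| accept a displayed subtree | $1$ |
| reject a triplet | $2$ |
| say that four points are first divided into two pairs | $2$ |
| reject a displayed subtree of a given shape on $k\ge5$ points | $n-\Theta(\sqrt n)$ |
| assert that at least one of two disjoint triplets holds | $n-\Theta(\sqrt n)$ |
| supply an unrooted quartet | $n-\Theta(\sqrt n)$ |

The first type is a conjunction of triplets. The next two each restrict a single top split. The second is not tame because a tame type on three points contains one tree or all three. The third is $\mathcal D_3$, which is not connected by SPR moves. Consistency is NP-complete for rejected triplets (Bryant, 1997) and polynomial for $\mathcal D_3$ (Bodirsky et al., 2017, Example 5).

For each of the last three types, we give an excluded tree $T_0$ whose every top split is realized by an allowed tree.

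- **Rejected subtree.** Let $T_0$ be the rejected tree. If $Z$ omits a leaf, move that leaf elsewhere. If $Z$ contains all leaves, rearrange a side of the root that has at least three.
- **Two triplets.** For $ab|c\vee a'b'|c'$, take $T_0=(((a,c),b),((a',c'),b'))$. Given $Z$, correct a side of the root that does not contain all of $Z$.
- **Quartet.** For the quartet pairing $a$ with $b$ and $c$ with $d$, take $T_0=(((b,c),a),d)$. Its root split is realized by $(((a,b),c),d)$. Any tree on three of the points extends to an allowed tree by attaching the fourth next to its partner.

Vikram and Dasgupta display subtrees on ten points and ask for a violated triplet. The fourth row shows that, for worst-case irreducibility, this request cannot be weakened to a bare rejection.

They also raise the non-realizable case. A natural approach is to sample among the trees that violate at most one answer. This already destroys connectivity.

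**Proposition 1.** *For odd $n\ge5$, there is an inconsistent list of $O(n)$ triplets on $n$ points, with repetitions, such that exactly two trees violate at most one entry. These trees are at distance at least $(n-3)/2$.*

*Proof.* Let $T$ be the caterpillar on $x_1,\dots,x_n$. Let $T'$ join a red caterpillar on $x_1,x_2,x_4,\dots,x_{n-1}$ to a blue one on $x_3,x_5,\dots,x_n$. List twice each of the following triplets, all of which hold in both trees:

- $x_1x_2|x_3$ and $x_1x_{n-1}|x_n$;
- $x_{i-2}x_i|x_{i+1}$ for $4\le i<n$;
- $uv|w$ for any three consecutive points $u,v,w$ of an arm of $T'$.

List once each $t=x_1x_3|x_4$ and $t'=x_3x_n|x_1$.

As in Lemma 6, the repeated triplets together with $t$ force $T$. They also force both arms of $T'$. Then $t'$ and $x_1x_{n-1}|x_n$ make the lcas of these arms incomparable, which forces $T'$. The tree $T$ violates only $t'$, and $T'$ violates only $t$. So the list is inconsistent, and these are the only trees with at most one violation.

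Finally, $\ell(T')=1$. In $T$, the $(n-1)/2$ bichromatic pairs $\{x_{2i},x_{2i+1}\}$ are joined by edge-disjoint paths, so $\ell(T)\ge(n-1)/2$. Apply Lemma 1(c). ∎

## 5 Future Work

Our classification assumes that triplets are available and that hierarchies are binary. It would be interesting to remove either assumption. The lower bounds concern worst-case hard constraints, and we do not know when the same separation arises from random queries. Nor have we studied the mixing time of the sampler with swaps.

## A Proof Details

### Proof of Lemma 1

(a) Use induction on the total number of leaves, and let $W$ be the set of common leaves. If $W$ is empty, join the trees. If one leaf set contains the other, take the larger tree.

Otherwise both trees have root splits. If a side of one root split misses $W$, amalgamate the other side with the other tree, and attach the omitted side at a new root. If all four sides meet $W$, both root splits induce the same split of $W$. Amalgamate corresponding sides and join the results.

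(b) Two trees on $X$ are at most one move apart if they share a cluster $P\neq X$ and agree on both $P$ and $X\setminus P$. Every SPR move has this form. On restriction to $S$, either $P\cap S$ is again such a cluster, or $P\cap S\in\{\emptyset,S\}$ and the restrictions are equal.

(c) Take an optimal coloring and make one move. Pruning and suppressing the old parent adds no bichromatic edge. Give the new parent the color of the lower end of the branch it subdivides. Only the edge to the moved subtree can then add to the count. So $\ell$ rises by at most one, and moves are reversible. ∎

### Proof of Lemma 5

Let $R\in\Gamma$ be a type on $[k]$ that is not split-determined.

**Step 1: a dependence between two splits.** *There are a definable set $Q$ of trees on a set $K=Y\cup Z$ and a split $A|B$ of $Y$ with the following properties. The definable set*
$$Q'=\{T\in Q:s_T(Y)=A|B\}$$
*is nonempty, and $\Sigma_Z(Q')\subsetneq\Sigma_Z(Q)$. Moreover, one of two cases holds:*

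- *(nested) $Z\subseteq A$;*
- *(disjoint) $Y\cap Z=\emptyset$, and every tree of $Q$ has root split $Y|Z$.*

Take $T_0\notin R$ each of whose top splits is realized in $R$. List its non-singleton clusters $Y_1,\dots,Y_{k-1}$ in order of non-increasing size. Let $R_i$ consist of the trees in $R$ that have the same top splits as $T_0$ on $Y_1,\dots,Y_i$. These sets are definable by Lemma 3. We have $R_0=R$, and $R_{k-1}=\emptyset$ because all these splits together determine $T_0$.

Let $j$ be the first index with $R_j=\emptyset$. The split $s_{T_0}(Y_j)$ is realized in $R_0$ but not in $R_{j-1}$. So for some $1\le i<j$ it is realized in $R_{i-1}$ but not in $R_i$, and $R_i\ne\emptyset$. Put $Y=Y_i$, $Z=Y_j$ and $A|B=s_{T_0}(Y)$. Let $Q$ be the restriction of $R_{i-1}$ to $Y\cup Z$. Then $Q'$ is the restriction of $R_i$.

If $Z\subset Y$, then $Z$ lies in one side, which we name $A$. Otherwise $Y$ and $Z$ are disjoint. In that case the smallest cluster of $T_0$ containing both precedes $Y_i$ in the list. Its split has been imposed in $R_{i-1}$ and separates $Y$ from $Z$.

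In both cases, note that $B\cap Z=\emptyset$.

**Step 2: gluing two copies.** Let $W\subseteq Z$ be nonempty, let $V$ be a finite set, and let $f_1,f_2:W\to V$ be injections. Their images may overlap. Form copies $K_1,K_2$ of $K$, where in $K_i$ each $w\in W$ is identified with $f_i(w)$ and all other points are fresh. In this step and those below, write $Y_i,Z_i,A_i,B_i$ for the corresponding subsets of $K_i$. The sets $B_1,B_2$ consist of fresh points. For $i=1,2$, let $\sigma_i$ be the split of $Y_1\cup Y_2$ that has $B_i$ as one side.

*Let $\tau\in\mathcal B(V)$. Let $T_1\in Q'$ and $T_2\in Q$ be placed on $K_1$ and $K_2$, and suppose that each $T_i$ agrees with $\tau$ on $f_i(W)$. Then some tree on $V\cup K_1\cup K_2$ restricts to $\tau$, $T_1$ and $T_2$, and has top split $\sigma_1$ on $Y_1\cup Y_2$. The same holds with the indices exchanged.*

In the nested case, amalgamate $\tau$ with $T_1|_{A_1}$, and the result with $T_2$. The common leaves in these two amalgamations are $f_1(W)$ and $f_2(W)$, so Lemma 1(a) applies. If $S$ is the result, take
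$$(S,\ T_1|_{B_1}).$$
In the disjoint case, let $S$ be an amalgam of $\tau$, $T_1|_{Z_1}$ and $T_2|_{Z_2}$, obtained in the same way. Take
$$\Big(S,\ \big((T_1|_{A_1},\,T_2|_{Y_2}),\ T_1|_{B_1}\big)\Big).$$

We also record a converse. Suppose a tree satisfies $Q$ on both copies. If its top split on $Y_1\cup Y_2$ is $\sigma_i$, then copy $i$ satisfies $Q'$. If that top split has $B_1\cup B_2$ as a side, then both copies satisfy $Q'$.

**Step 3: $\mathcal D_2$ is definable.** Suppose it is not. By Lemma 4(b), every family $\Sigma$ arising from a nonempty definable set is then closed under symmetric difference.

Fix $U'\in\Sigma_Z(Q)\setminus\Sigma_Z(Q')$. Choose $U\in\Sigma_Z(Q')\setminus\{\emptyset,Z\}$ so that $U$ and $U'$ cut $Z$ into as few cells as possible. There are three or four. Let $Q_0$ be obtained from $Q$ by tying these cells in $Z$.

We claim that every tree in $Q_0\cap Q'$ has $U$ as a side of its top split on $Z$. With three cells, the only splits that respect the cells are those given by $U$, $U'$ and $U\triangle U'$. With four cells, the only additional ones isolate a single cell. Such a split cannot occur in $Q'$, since together with $U'$ it would give three cells, contrary to the choice of $U$. The set $U'$ is not in $\Sigma_Z(Q')$. Neither is $U\triangle U'$, by closure under symmetric difference. This proves the claim.

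Let $W$ contain one point from each cell. The splits given by $U$ and $U'$ determine distinct trees $\alpha$ and $\alpha'$ on $W$. These are either two triplets or two balanced trees on four points. In both cases a transposition $\pi$ of $W$ exchanges $\alpha$ and $\alpha'$. There is a tree $T\in Q_0\cap Q'$ with $T|_W=\alpha$, and a tree $T'\in Q_0$ with $T'|_W=\alpha'$.

Use the copies of Step 2 with $V=W$, $f_1=\mathrm{id}$ and $f_2=\pi$. Let $G$ be the definable set of trees that satisfy $Q_0$ on both copies.

- Gluing $T_1=T$ and $T_2=T'$ over $\tau=\alpha$ shows that $B_1\in\Sigma_{Y_1\cup Y_2}(G)$.
- Gluing $T_2=T$ and $T_1=T'$ over $\tau=\alpha'$ shows that $B_2\in\Sigma_{Y_1\cup Y_2}(G)$.

By closure, $B_1\cup B_2$ belongs to this family too. It is nonempty and omits $A_1$, so it is a side of the top split of $Y_1\cup Y_2$ in some tree of $G$. Both copies in this tree satisfy $Q_0\cap Q'$. By the claim, the first copy forces the restriction to $V$ to be $\alpha$, and the second forces it to be $\pi(\alpha)=\alpha'$. This is a contradiction.

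**Step 4: choosing between two splits.** *For any set and any two distinct splits of it, the condition that its top split is one of the two is definable.*

Tie the cells of the two splits in that set, and choose one representative of each cell. The top split of the set is now determined by the top split of the representatives. With four cells, impose the appropriate copy of $\mathcal D_2$ on the representatives. With three, impose the appropriate copy of $\{ab|c,\ ac|b\}$, which is the restriction of $\mathcal D_2$ to $a,b,c$.

**Step 5: disjunctions.** *Let $(a_1,b_1,c_1)$ and $(a_2,b_2,c_2)$ be triples of distinct points in a set $V$. The two triples may overlap arbitrarily. Then the following condition is definable:*
$$\bigwedge_{i=1,2}\big(a_ib_i|c_i\ \vee\ a_ic_i|b_i\big)\ \wedge\ \big(a_1b_1|c_1\ \vee\ a_2b_2|c_2\big).\tag{2}$$

Take $U\in\Sigma_Z(Q')\setminus\{\emptyset,Z\}$ and $U'\in\Sigma_Z(Q)\setminus\Sigma_Z(Q')$. Let $Q_1$ consist of the trees of $Q$ whose top split on $Z$ is given by $U$ or by $U'$. It is definable by Step 4.

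The two splits have at least three cells. So we can choose $W=\{a,b,c\}\subseteq Z$ on which $U$ induces $ab|c$ and $U'$ induces $ac|b$. Every tree of $Q_1$ displays one of these two triplets, and both occur. The set $Q_1\cap Q'$ is nonempty, and all its trees display $ab|c$.

Use the copies of Step 2 with $f_i(a,b,c)=(a_i,b_i,c_i)$. Impose $Q_1$ on both copies. Using Step 4, require the top split of $Y_1\cup Y_2$ to be $\sigma_1$ or $\sigma_2$. In every feasible tree at least one copy satisfies $Q'$, so (2) holds.

Conversely, let $\tau\in\mathcal B(V)$ satisfy (2), say with $a_1b_1|c_1$. Choose $T_1\in Q_1\cap Q'$, and choose $T_2\in Q_1$ to match $\tau$ on the second triple. Step 2 extends $\tau$ to a feasible tree.

**Step 6: any two trees.** Let $\tau,\tau'\in\mathcal B(V)$. On each three-element set where they agree, impose their common triplet.

For each ordered pair $(W_1,W_2)$ of three-element sets on which they disagree, including $W_1=W_2$, impose the following instance of (2). Each of $W_1,W_2$ must have its shape from $\tau$ or from $\tau'$. In addition, $W_1$ must have its shape from $\tau$, or $W_2$ must have its shape from $\tau'$.

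Both $\tau$ and $\tau'$ satisfy all these constraints. Any third tree differs from $\tau$ on some three-element set $W_1$, and from $\tau'$ on some three-element set $W_2$. It therefore violates either a common triplet or the constraint for $(W_1,W_2)$. Hence the constraints define exactly $\{\tau,\tau'\}$. ∎
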